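# Sound and near-optimal reach-avoid control of partially observable linear Gaussian systems with abstractions polynomial in the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reach-avoid control of discrete-time linear systems with Gaussian noise, noisy measurements, bounded inputs and bounded goal regions. The Kalman-filter abstraction of Badings, Poonawala, Stoelinga and Jansen certifies the satisfaction probability $p^\star-(1-\beta)(N+1)$ over $N$ steps, but does not relate it to the best achievable probability. For detectable systems with positive definite covariances, we construct an interval Markov decision process whose value is within a prescribed $\varepsilon$ both of the probability achieved by its refined controller and of the optimum over all output-feedback controllers. The controller stores a rounded Kalman mean and $O(\log(1/\varepsilon))$ further vectors, a number independent of the horizon and the regions. For fixed system matrices and input set, the abstraction has size polynomial in $N$ and quasi-polynomial in $1/\varepsilon$. For polyhedral data, so has the running time. We also show that controllers using only the Kalman belief can lose almost all of the achievable probability. With time-varying regions, detectability cannot be dropped unless P = NP, and the joint dependence on accuracy and input range is nearly optimal under the exponential time hypothesis.

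**Index Terms.** Linear stochastic systems, partial observability, formal abstraction, Kalman smoothing, interval Markov decision process, approximation scheme.

## I. Introduction

A vehicle with noisy sensors that must reach a target without hitting an obstacle faces a reach-avoid problem under partial observability. Its designer needs a controller with a guaranteed probability of success. When synthesis fails, the designer also needs to know whether the task is impossible or the method is too conservative.

Badings, Poonawala, Stoelinga and Jansen [1] address the first need for linear time-invariant (LTI) systems. They enlarge the obstacles and shrink the goal by a confidence region of level $\beta$ for the estimation error. They then abstract the Kalman mean into an interval Markov decision process (iMDP). Their main result [1, Theorem 2] says that the refined controller succeeds with probability at least
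$$p^\star-(1-\beta)(N+1), \tag{1}$$
where $p^\star$ is the value of the iMDP and $N$ is the horizon. As they point out, the method is not complete. We study the stronger problem:

> Given an LTI system with Gaussian noise, a reach-avoid property and an accuracy, find a controller and a certified lower bound on its satisfaction probability that no output-feedback controller exceeds by more than that accuracy.

The difficulty is that the controller does not observe whether the goal or an obstacle has already been hit. Its input matters only if neither has happened. Conditioned on that event, the state is not Gaussian, and its law depends on the whole history.

### A smoother-based abstraction scheme

We assume detectability, positive definite covariances, bounded inputs and bounded goal regions. Our main result (Theorem 1) replaces (1) by
$$p^\star-\varepsilon\;\le\;\mathrm{Sat}(\phi^\star)\;\le\;\sup_\phi \mathrm{Sat}(\phi)\;\le\;p^\star+\varepsilon .$$
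Here $p^\star$ is the value of a new iMDP, $\phi^\star$ is its refined controller, and the supremum is over all history-dependent controllers. For a fixed system, the iMDP has size polynomial in $N$ (Theorem 2). The regions may be time-varying Borel sets. Neither stability nor controllability is required.

*Step 1 – Smoothing.* We condition only on the last $L$ states having avoided the goal and the obstacles. The resulting error is proportional to the probability of a recent first hit. A first hit happens only once, so $L=O(\log(1/\varepsilon))$ suffices for every horizon.

*Step 2 – Abstraction.* An abstract state consists of a finely rounded Kalman mean and $L$ coarsely rounded coefficients of the Kalman smoother. Only the resolution of the mean depends on $N$.

*Step 3 – Controller synthesis.* We transfer values between the iMDP and the system in both directions, at a cost controlled by the sum of the squared Hellinger errors.

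### Related work

Observer-based and belief-based abstractions give correct-by-construction controllers under partial observability [1]–[4]. Asymptotic optimality of abstractions of fully observed systems is studied in [5].

The information state for partially observed safety problems was identified in [6], [7]. The closest approximation result is by Lesser and Oishi [8]. They approximate this information state by probability vectors or Gaussian mixtures, and prove error bounds and convergence of point-based value iteration. Their error constants for the information state involve products over time steps, and they do not obtain a complexity bound polynomial in the horizon. Conditioning Gaussian estimates on the absence of earlier collisions is used in [9], without optimality guarantees.

Finite-window policies are near-optimal for discounted costs under filter stability [10], [11]. For finite partially observable MDPs with informative observations, Golowich, Moitra and Rohatgi [12] and Dobson, Jog and Shiu [13] give quasi-polynomial planners. Their windows grow logarithmically with the horizon, so their running times are superpolynomial in it even at constant accuracy. To our knowledge, no scheme polynomial in the horizon was known for the problem above.

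We borrow three ideas. Filter stability is studied through exterior products by Atar and Zeitouni [14]. Combining Hellinger errors with the law of total variance is known in reinforcement learning [15], and Lemma 6 is a version of that argument. Our abstract state is an approximate information state in the spirit of [16]. The main new estimates are Lemmas 3 and 5, which charge both forgetting and coarse rounding to the first-hit probabilities.

### Paper outline

Section II states the problem. Section III analyzes the conditioned belief, and Section IV builds the abstraction. Section V contains the algorithm and the main theorems. Section VI proves the lower bounds.

## II. Foundations

For $\Sigma\succ0$, let $\|x\|_\Sigma=(x^\top\Sigma^{-1}x)^{1/2}$. The Euclidean norm is $|x|$. The Hellinger distance of finite measures with densities $p,q$ is $d_H=\|\sqrt p-\sqrt q\|_2$. It is a metric and does not increase under Markov kernels. We use
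$$d_H\big(\mathcal N(m,\Sigma),\mathcal N(m',\Sigma)\big)\le\tfrac12\|m-m'\|_\Sigma,\qquad 
d_H\Big(\frac pZ,\frac q{Z'}\Big)\le\frac{2\,d_H(p,q)}{\sqrt Z}, \tag{2}$$
where $Z,Z'>0$ are the masses of $p,q$. Also $|\sqrt Z-\sqrt{Z'}|\le d_H(p,q)$. The first bound follows from $d_H^2=2-2\exp(-\|m-m'\|_\Sigma^2/8)$, and the others from the triangle inequality in $L^2$.

### A. LTI systems

The system is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_{k+1}=Cx_{k+1}+v_{k+1},$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^q$ and $u_k\in\mathcal U\subset\mathbb R^p$. The variables $x_0\sim\mathcal N(\mu_0,\Sigma_0)$, $w_k\sim\mathcal N(0,\Sigma_w)$ and $v_k\sim\mathcal N(0,\Sigma_v)$ are independent. A constant mean of $w_k$ can be treated as an additional, fixed input.

**Assumption 1.** The pair $(A,C)$ is detectable, and $\Sigma_0,\Sigma_w,\Sigma_v\succ0$.

The letter $c$ denotes constants that depend only on the *system matrices* $A,B,C,\Sigma_0,\Sigma_w,\Sigma_v$. Its value may change between occurrences.

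**Definition 1.** A *controller* $\phi$ is a sequence of Borel maps $u_k=\phi_k(y_{1:k})\in\mathcal U$.

Randomized controllers are mixtures of these and cannot improve the optimum.

**Definition 2.** A *reach-avoid property* consists of a horizon $N\ge1$ and, for $0\le k\le N$, disjoint Borel sets $\mathcal G_k$ (goal) and $\mathcal C_k$ (critical). Let $\mathcal D_k=\mathbb R^n\setminus(\mathcal G_k\cup\mathcal C_k)$. Let $\tau$ be the first $k\le N$ with $x_k\notin\mathcal D_k$, or $\infty$ if there is none. Put
$$\mathrm{Sat}(\phi)=\mathbb P(\tau\le N,\ x_\tau\in\mathcal G_\tau),\qquad \mathrm{Opt}=\sup_\phi\mathrm{Sat}(\phi).$$

**Assumption 2.** The set $\mathcal U$ is nonempty and lies in the centered ball of radius $r\ge2$. The point $\mu_0$ and all $\mathcal G_k$ lie in the centered ball of radius $R\ge1$.

### B. Formal problem statement

**Problem 1.** Given $\varepsilon\in(0,\frac12]$, compute $p^\star$ and $\phi^\star$ such that $p^\star-\varepsilon\le\mathrm{Sat}(\phi^\star)\le\mathrm{Opt}\le p^\star+\varepsilon$.

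### C. Markov decision processes

An MDP has finite sets of states and actions, an initial state $s_I$, and transition distributions $P(s,a)$. An iMDP specifies an interval for each $P(s,a)(s')$. Its value $p^\star$ is the maximum over policies of the minimum, over all transition functions within the intervals, of the probability of reaching a goal state $s_g$. Our models are layered by time. Backward induction therefore computes $p^\star$ and an optimal policy that depends only on the state.

## III. The Belief Conditioned on Survival

Fix any controller. Write $\mathbb P_k$ for probability conditioned on $y_{1:k}$.

### A. Filter and smoother

Under $\mathbb P_k$ we have $x_k\sim\mathcal N(\mu_k,\Sigma_k)$. With $\Sigma^-_{k+1}=A\Sigma_kA^\top+\Sigma_w$ and the Kalman gain $K=K_{k+1}$,
$$\begin{aligned}\mu_{k+1}&=(I-KC)(A\mu_k+Bu_k)+Ky_{k+1},\\ \Sigma_{k+1}&=(I-KC)\Sigma_{k+1}^-(I-KC)^\top+K\Sigma_vK^\top .\end{aligned} \tag{3}$$
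The matrices $\Sigma_k$ are deterministic, and detectability makes them bounded [17]. Their inverses are bounded because $\Sigma_{k+1}^{-1}\preceq\Sigma_w^{-1}+C^\top\Sigma_v^{-1}C$. Choose $\kappa>0$ with $A\Sigma_kA^\top\preceq\kappa\Sigma_w$ for all $k$, and set
$$\rho=\sqrt{\kappa/(1+\kappa)}<1,\qquad\lambda=1/(1-\rho).$$
The coefficients of the Rauch–Tung–Striebel smoother [18] are
$$Q_j=(\Sigma_j^{-1}+A^\top\Sigma_w^{-1}A)^{-1},\qquad J_j=Q_jA^\top\Sigma_w^{-1},\qquad b_j(m,u)=Q_j\Sigma_j^{-1}m-J_jBu .$$
The choice of $\kappa$ is equivalent to $A^\top\Sigma_w^{-1}A\preceq\kappa\Sigma_j^{-1}$. Hence $(1-\rho^2)\Sigma_j\preceq Q_j\preceq\Sigma_j$.

**Lemma 1.** Under $\mathbb P_k$, the sequence $x_0,\dots,x_k$ is a Gaussian Markov chain with
$$x_j\mid x_{j+1},\dots,x_k\ \sim\ \mathcal N\big(J_jx_{j+1}+b_j(\mu_j,u_j),\,Q_j\big). \tag{4}$$
For $j<k$, the operator $E_jf=\mathbb E_k[f(x_j)\mid x_{j+1}]$ satisfies $\|E_jf\|_2\le\rho\|f\|_2$ whenever $f(x_j)$ has mean zero.

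*Proof.* Given $y_{1:k}$, the inputs are constants. The conditional density of the trajectory is proportional to the product of the Gaussian initial, transition and measurement densities, so it defines a Gaussian Markov chain. The density of $x_j$ given the later states is proportional to
$$\exp\big(-\tfrac12\|x_j-\mu_j\|_{\Sigma_j}^2-\tfrac12\|x_{j+1}-Ax_j-Bu_j\|^2_{\Sigma_w}\big),$$
which gives (4).

The covariance $\Gamma$ of $x_j$ under $\mathbb P_k$ is deterministic, so $\Gamma\preceq\Sigma_j$ by the law of total variance. Thus $\mathbb E_k[x_j\mid x_{j+1}]$ has covariance $\Gamma-Q_j\preceq\rho^2\Gamma$. The claim follows from the Gaussian maximal correlation theorem [19]: if $X,Y$ are jointly Gaussian and $\operatorname{Cov}\mathbb E[X|Y]\preceq\rho^2\operatorname{Cov}X$, then $\operatorname{Var}\mathbb E[f(X)|Y]\le\rho^2\operatorname{Var}f(X)$ for all square-integrable $f(X)$. ∎

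Multiplying by the indicator of $\mathcal D_j$ does not preserve mean zero, so Lemma 1 cannot be iterated directly. We iterate a bound on the area
$$|f\wedge g|=\big(\|f\|_2^2\|g\|_2^2-\langle f,g\rangle^2\big)^{1/2}.$$

**Lemma 2.** Let $M_j$ be multiplication by $\mathbf 1_{\mathcal D_j}$, and let $\mathcal T=M_kE_{k-1}M_{k-1}\cdots E_\ell M_\ell$ for some $\ell\le k$. For square-integrable functions $f,g$ of $x_\ell$,
$$|\mathcal Tf\wedge\mathcal Tg|\le\rho^{k-\ell}|f\wedge g| .$$

*Proof.* A linear map $T$ multiplies areas in a plane by at most $\|Te_1\|_2\|Te_2\|_2$, for any orthonormal basis $e_1,e_2$ of that plane. For $M_j$ this is at most one. For $E_j$, choose $e_2$ with mean zero, which is possible in every plane. Then $\|E_je_1\|_2\le1$ and $\|E_je_2\|_2\le\rho$. ∎

### B. A window independent of the horizon

Fix $\delta\in(0,1)$ and an integer $L\ge1$ with $\rho^L\le\delta$. At time $k$, let $\ell=\max(0,k-L)$ and $W=\{x_j\in\mathcal D_j\text{ for }\ell\le j\le k\}$. Define
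$$\alpha_k=\mathbb P_k(\tau>k),\qquad Z_k=\mathbb P_k(W)\ge\alpha_k .$$
Let $\nu_k$ and $\nu_k^W$ be the laws of $x_k$ under $\mathbb P_k$, conditioned on $\{\tau>k\}$ and on $W$, respectively. We measure errors in terms of
$$e_k=\lambda\sum_{j<\ell}\rho^{\ell-j}\,\mathbb P_k(\tau=j)+\mathbb P_k(\ell\le\tau\le k).$$
We have $\mathbb E\,\mathbb P_k(\tau=j)=\mathbb P(\tau=j)$, and these probabilities sum to at most one. Therefore
$$\sum_{k=0}^N\mathbb E\,e_k\le\Lambda:=\lambda^2+L+1 . \tag{5}$$

**Lemma 3.** On the event $\{\alpha_k\ge\delta\}$,
$$1-Z_k\le\frac{2e_k}{\delta^2},\qquad d_H(\nu_k,\nu_k^W)^2\le\frac{4\rho^Le_k}{\delta^3}.$$

*Proof.* All moments are taken under $\mathbb P_k$. Let $f(x_\ell)=\mathbb P_k(\tau\ge\ell\mid x_\ell)$. For $j<\ell$, the function $\mathbb P_k(\tau=j\mid x_j)$ takes values in $[0,1]$, so its variance is at most $\mathbb P_k(\tau=j)$. By the Markov property, $E_{\ell-1}\cdots E_j$ maps it to $\mathbb P_k(\tau=j\mid x_\ell)$. Lemma 1 and Cauchy–Schwarz give
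$$\operatorname{Var}f\le\Big(\sum_{j<\ell}\rho^{\ell-j}\sqrt{\mathbb P_k(\tau=j)}\Big)^2\le\lambda\sum_{j<\ell}\rho^{\ell-j}\,\mathbb P_k(\tau=j). \tag{6}$$
The Markov property and $\mathbb E_kf\ge\alpha_k\ge\delta$ also give
$$\begin{aligned}\mathbb P_k(\ell\le\tau\le k)=\mathbb E_k[f\,\mathbf 1_{W^c}]&\ge\delta(1-Z_k)-\sqrt{(1-Z_k)\operatorname{Var}f}\\&\ge\frac\delta2(1-Z_k)-\frac{\operatorname{Var}f}{2\delta}.\end{aligned}$$
With (6), this proves the first claim.

Put $g=\mathcal Tf=\mathbb P_k(\tau>k\mid x_k)$ and $g_W=\mathcal T1=\mathbb P_k(W\mid x_k)$. The densities of $\nu_k$ and $\nu_k^W$ relative to $\mathcal N(\mu_k,\Sigma_k)$ are $g/\alpha_k$ and $g_W/Z_k$. Let $d$ be their difference. Expanding in an orthonormal basis of a plane containing $g$ and $g_W$ shows that
$$\big\|\langle1,g_W\rangle g-\langle1,g\rangle g_W\big\|_2\le|g\wedge g_W| .$$
Since $|f\wedge1|^2=\operatorname{Var}f\le e_k$, Lemma 2 yields
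$$\|d\|_2\le\rho^L\sqrt{e_k}/\delta^2 .$$
This also holds for $k<L$, where $f=1$ and $d=0$.

We now use $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$ on $\{g_W\ge\frac12\}$, and $(\sqrt a-\sqrt b)^2\le|a-b|$ on its complement. By Markov's inequality, the complement has Gaussian measure at most $2(1-Z_k)$. Hence
$$d_H(\nu_k,\nu_k^W)^2\le2\|d\|_2^2+\|d\|_2\sqrt{2(1-Z_k)}\le\frac{2\rho^{2L}e_k}{\delta^4}+\frac{2\rho^Le_k}{\delta^3}.$$
The second claim follows from $\rho^L\le\delta$. ∎

## IV. Smoother-Based Abstraction

Let $\delta=\varepsilon/6$. Let $L$ be the least positive integer with $36\Lambda\rho^L\le\delta^5$, and put
$$\bar h=\Big(\frac{\delta^5}{1152\,L\Lambda}\Big)^{1/2},\qquad h=\min\Big\{\frac{\bar h}{3\lambda},\ \frac{\delta^{3/2}}{9\lambda\sqrt N}\Big\}. \tag{7}$$
Thus $L\le c\log(1/\varepsilon)$. Both $L$ and the coarse resolution $\bar h$ depend only on $\rho$ and $\varepsilon$.

### A. Belief discretization

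Let $[\cdot]_h$ denote rounding to the cubic lattice of mesh $h/c_0$. The constant $c_0$ is chosen so that the error is at most $h$ in all the norms $\|\cdot\|_{\Sigma_k}$ and $\|\cdot\|_{Q_k}$. Define $[\cdot]_{\bar h}$ in the same way.

Choose a set $\mathcal A\subset\mathcal U$ of at most $(cr/h)^p$ actions and a Borel map $a:\mathcal U\to\mathcal A$ that fixes $\mathcal A$ pointwise and satisfies $\|B(u-a(u))\|_{\Sigma_w}\le h$. Write $a_k=a(u_k)$.

**Definition 3.** The *observer* starts from $m_0=\mu_0$ and computes
$$\begin{aligned}\iota_{k+1}&=y_{k+1}-C(Am_k+Ba_k),\\ m_{k+1}&=[Am_k+Ba_k+K_{k+1}\iota_{k+1}]_h,\qquad \tilde b_k=[b_k(m_k,a_k)]_{\bar h}.\end{aligned}$$
Its state is $o_k=(k,m_k,\tilde b_\ell,\dots,\tilde b_{k-1})$. It *overflows* at time $k\ge1$ if $\|\iota_k\|_\infty>t$ or $\|m_k\|_\infty>M$, where
$$t=c_1\sqrt{\log(N/\delta)},\qquad M=c_1N^n(R+r+t).$$

Both $o_{k+1}$ and overflow at time $k+1$ are determined by $(o_k,a_k,y_{k+1})$. The observer can be run alongside any controller.

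**Lemma 4.** For every controller and all $k$,
$$\|m_k-\mu_k\|_{\Sigma_k}\le2\lambda h,\qquad\|\tilde b_k-b_k(\mu_k,u_k)\|_{Q_k}\le2\bar h .$$
If $c_1$ is large enough, depending only on the system matrices, then the probability that the property is satisfied and the observer overflows by time $\tau$ is at most $\delta$.

*Proof.* By (3), $\|(I-K_{k+1}C)z\|_{\Sigma_{k+1}}\le\|z\|_{\Sigma^-_{k+1}}$. Moreover, $A\Sigma_kA^\top\preceq\rho^2\Sigma^-_{k+1}$ and $\Sigma_w\preceq\Sigma^-_{k+1}$. Subtracting the two mean recursions gives
$$\|m_{k+1}-\mu_{k+1}\|_{\Sigma_{k+1}}\le\rho\|m_k-\mu_k\|_{\Sigma_k}+2h,$$
which proves the first bound.

The definition of $Q_k$ implies $\|b_k(m,u)\|_{Q_k}\le\|m\|_{\Sigma_k}+\|Bu\|_{\Sigma_w}$. Since $b_k$ is linear, the second error is at most $\bar h+(2\lambda+1)h\le2\bar h$.

The error $x_k-\mu_k$ has law $\mathcal N(0,\Sigma_k)$ under every controller. With probability at least $1-\delta$, all of $|x_k-\mu_k|$, $|w_k|$ and $|v_k|$ up to time $N$ are therefore at most $t_0=c\sqrt{\log(N/\delta)}$. On this event $|x_k-m_k|\le ct_0$, and hence $|\iota_k|\le ct_0$.

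Suppose that the property is also satisfied. Then $|x_0|,|x_\tau|\le R+t_0$, and $|x_{k+1}-Ax_k|\le c(r+t_0)$. Split $\mathbb R^n$ into the spectral subspaces of $A$ for eigenvalues of modulus at most one and greater than one. On the first, $\|A^j\|\le c(1+j)^{n-1}$, and we solve forward from $x_0$. On the second, $\|A^{-j}\|\le c$, and we solve backward from $x_\tau$. This gives $|x_k|\le cN^n(R+r+t_0)$ for $k\le\tau$, and a bound of the same form for $m_k$. ∎

### B. Interval MDP abstraction

*1) States.* The set $S$ consists of $s_I$, an absorbing goal state $s_g$, an absorbing failure state $s_\star$, and all observer states with $k\le N$ that some sequence of actions and measurements produces without overflow. Observer states with $k=N$ are final and do not count as success.

*2) Actions.* The action set is $\mathcal A$.

*3) Transition probabilities.* From $s_I$, every action leads to $s_g$, $s_\star$ or $o_0$, with the probabilities that $x_0$ lies in $\mathcal G_0$, $\mathcal C_0$ or $\mathcal D_0$.

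A state $s=(k,m,\tilde b_\ell,\dots,\tilde b_{k-1})$ with $k<N$ defines a backward chain
$$z_k\sim\mathcal N(m,\Sigma_k),\qquad z_j\mid z_{j+1}\sim\mathcal N(J_jz_{j+1}+\tilde b_j,Q_j),\quad \ell\le j<k. \tag{8}$$
Let $\tilde Z(s)$ be the probability that $z_j\in\mathcal D_j$ for all $\ell\le j\le k$. Let $\tilde\nu_s$ be the law of $z_k$ conditioned on this event. The distribution $P(s,a)$ is the law of the outcome of the following experiment.

1. Draw $x\sim\tilde\nu_s$, $x'\sim\mathcal N(Ax+Ba,\Sigma_w)$ and $y'\sim\mathcal N(Cx',\Sigma_v)$.
2. If $x'\in\mathcal G_{k+1}$, the outcome is $s_g$.
3. Otherwise, if $x'\in\mathcal C_{k+1}$ or the observer overflows on $(s,a,y')$, the outcome is $s_\star$.
4. Otherwise, the outcome is the observer's update on $(s,a,y')$.

If $\tilde Z(s)<\delta/2$, we also allow $P(s,a)$ to be the point mass at $s_\star$. We make this choice whenever $\tilde Z(s)=0$.

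**Definition 4.** A *smoother-based iMDP* is an iMDP on these states and actions, with the same time layers, whose intervals contain the numbers $P(s,a)(s')$ and have width at most $\theta=\delta/((N+1)|S|)$.

### C. Controller refinement

The *refined controller* of a policy $\pi$ runs the observer and applies $u_k=\pi(o_k)$. After an overflow it applies a fixed action. It has finitely many states and respects the input constraint.

## V. Controller Synthesis Algorithm

### A. Algorithm

**Algorithm 1.** The input is a system, a property, an accuracy $\varepsilon$ and a threshold $\eta$.

1. Choose the parameters (7) and build a smoother-based iMDP.
2. Compute its value $p^\star$ and an optimal policy $\pi^\star$. Let $\phi^\star$ be the refined controller.
3. Return $p^\star$ and $\phi^\star$. Report *Satisfied* if $p^\star-\varepsilon\ge\eta$, *Unsatisfiable* if $p^\star+\varepsilon<\eta$, and *Borderline* otherwise.

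### B. Correctness of the algorithm

Fix any controller. We map its closed-loop run to a sequence $s_0,\dots,s_N$ in $S$. Until absorption, let

- $s_k=s_g$ if $x_k\in\mathcal G_k$;
- otherwise $s_k=s_\star$ if $x_k\in\mathcal C_k$ or the observer overflows at time $k$;
- otherwise $s_k=o_k$.

The event $s_N=s_g$ implies the property. Together with Lemma 4, this gives
$$\mathbb P(s_N=s_g)\le\mathrm{Sat}(\phi)\le\mathbb P(s_N=s_g)+\delta. \tag{9}$$

Let $\mathcal F_k$ be generated by $y_{1:k}$ and $s_{0:k}$. On $\{s_k=o_k\}$, the only information in $\mathcal F_k$ beyond $y_{1:k}$ is that $\tau>k$. On this event, the law of $x_k$ given $\mathcal F_k$ is therefore $\nu_k$.

Let $\sigma$ be the first $k$ with $\alpha_k<\delta$, or $N$ if there is none. For $k<N$, the event $\{\sigma=k\}$ is determined by $y_{1:k}$, so
$$\mathbb P(\sigma<N,\ \tau>\sigma)=\sum_{k<N}\mathbb E[\mathbf 1_{\{\sigma=k\}}\alpha_k]\le\delta. \tag{10}$$
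On $\{k<\sigma,\ s_k=o_k\}$, let $H_k$ be the Hellinger distance between $P(s_k,a_k)$ and the law of $s_{k+1}$ given $\mathcal F_k$. Set $H_k=0$ elsewhere.

**Lemma 5.** For every controller, $\sum_{k<N}\mathbb EH_k^2\le\delta^2$.

*Proof.* Work on $\{k<\sigma,\ s_k=o_k\}$, where $\alpha_k\ge\delta$. Let $\tilde g(x)$ be the probability that the chain (8) stays in the sets $\mathcal D_j$, given $z_k=x$. The corresponding function for (4) is $g_W$.

Given the endpoint $x$, the residuals $z_j-J_jz_{j+1}$ are independent Gaussians in both chains. They have the same covariances $Q_j$. By Lemma 4, their means differ by at most $2\bar h$ in $\|\cdot\|_{Q_j}$. The $\chi^2$ divergence between the two conditional laws is thus at most $\exp(4L\bar h^2)-1\le8L\bar h^2$. Cauchy–Schwarz gives
$$(\tilde g-g_W)^2\le8L\bar h^2\,g_W(1-g_W),\qquad\text{so}\qquad(\sqrt{\tilde g}-\sqrt{g_W})^2\le8L\bar h^2(1-g_W).$$
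Integrate against $\mathcal N(\mu_k,\Sigma_k)$. Then replace $\mu_k$ by $m_k$, using $\tilde g\le1$, (2) and Lemma 4. We obtain
$$d_H\big(g_W\,\mathcal N(\mu_k,\Sigma_k),\ \tilde g\,\mathcal N(m_k,\Sigma_k)\big)\le\sqrt{8L\bar h^2(1-Z_k)}+\lambda h. \tag{11}$$

These two measures have masses $Z_k\ge\delta$ and $\tilde Z(s_k)$. By (7), the right side of (11) is at most $(\frac1{12}+\frac19)\sqrt\delta$. Hence $\tilde Z(s_k)\ge\delta/2$, and $P(s_k,a_k)$ is given by the experiment of Section IV-B. From (2), (11) and Lemma 3,
$$d_H(\nu_k^W,\tilde\nu_{s_k})^2\le\frac{128L\bar h^2e_k}{\delta^3}+\frac{8\lambda^2h^2}{\delta}.$$

The true law of $s_{k+1}$ comes from the same experiment, with $x\sim\nu_k$ and with $u_k$ in place of $a_k$ in the mean of $x'$. Consequently,
$$H_k\le d_H(\nu_k,\nu_k^W)+d_H(\nu_k^W,\tilde\nu_{s_k})+h/2 .$$
Squaring and applying Lemma 3 gives
$$H_k^2\le\frac{(12\rho^L+384L\bar h^2)\,e_k}{\delta^3}+\frac{25\lambda^2h^2}{\delta}.$$
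Take expectations and sum over $k$. By (5) and the choice of parameters, each of the three contributions is at most $\delta^2/3$. ∎

**Lemma 6.** Let $V:S\to[0,1]$. Suppose that $V(s)\le\sum_{s'}P(s,a)(s')V(s')$ holds at $s_I$, and almost surely at $(s_k,a_k)$ whenever $k<N$ and $s_k=o_k$. Then $\mathbb EV(s_N)\ge V(s_I)-4\delta$.

*Proof.* Let $p,q$ be distributions at Hellinger distance $H$. Write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and integrate $V-\mathbb E_pV$. This gives
$$|\mathbb E_qV-\mathbb E_pV|\le2H\sqrt{\operatorname{Var}_pV}+H^2 .$$
Put $Y_k=V(s_{\min(k,\sigma)})$, $\omega_k=\operatorname{Var}(Y_{k+1}\mid\mathcal F_k)$ and $d_k=2H_k\sqrt{\omega_k}+H_k^2$. Then $\mathbb EY_0\ge V(s_I)$ and
$$\mathbb E[Y_{k+1}\mid\mathcal F_k]\ge Y_k-d_k .$$
Since all $Y_k$ lie in $[0,1]$, it follows that
$$\mathbb E[Y_{k+1}^2\mid\mathcal F_k]\ge\omega_k+Y_k^2-2d_k .$$
With $D=\sum_k\mathbb Ed_k$, summation gives $\sum_k\mathbb E\omega_k\le1+2D$. By Cauchy–Schwarz and Lemma 5,
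$$D\le2\delta\sqrt{1+2D}+\delta^2\le2\delta(1+D)+\delta^2 .$$
As $\delta\le1/12$, we get $D\le3\delta$. Hence $\mathbb EV(s_\sigma)\ge V(s_I)-3\delta$. Finally, $s_N=s_\sigma$ outside the event in (10). ∎

**Theorem 1.** Under Assumptions 1 and 2, for every reach-avoid property and every $\varepsilon\in(0,\frac12]$, the output of Algorithm 1 satisfies
$$p^\star-\varepsilon\le\mathrm{Sat}(\phi^\star)\le\mathrm{Opt}\le p^\star+\varepsilon .$$
In particular, the reports *Satisfied* and *Unsatisfiable* are correct, and *Borderline* occurs only if $|\mathrm{Opt}-\eta|\le2\varepsilon$.

*Proof.* Let $V^{\pi^\star}(s)$ be the probability of reaching $s_g$ from $s$ under $\pi^\star$ in the MDP with transition function $P$. Since $P$ lies in the intervals, $V^{\pi^\star}(s_I)\ge p^\star$. Under $\phi^\star$, the hypothesis of Lemma 6 holds for $V^{\pi^\star}$ with equality. Also $V^{\pi^\star}(s_N)=\mathbf 1_{\{s_N=s_g\}}$. By (9), $\mathrm{Sat}(\phi^\star)\ge p^\star-4\delta$.

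Let $V^{\max}$ be the optimal value function of the same MDP. By the Bellman equation, $1-V^{\max}$ satisfies the hypothesis of Lemma 6 for all actions, and thus under every controller $\phi$. With (9), this gives $\mathrm{Sat}(\phi)\le V^{\max}(s_I)+5\delta$.

Every transition function within the intervals differs from $P$ by at most $\delta/(N+1)$ in the $\ell^1$ norm of each row. A run has at most $N+1$ transitions, so $V^{\max}(s_I)\le p^\star+\delta$. Therefore $\mathrm{Opt}\le p^\star+6\delta=p^\star+\varepsilon$. ∎

**Remark 1.** Detectability was used only to bound $\Sigma_k$ uniformly in $k$. Without it, one can choose the constants for $k\le N$ only. Theorem 1 then remains valid, but $L$ and the constants depend on $N$.

### C. Size and running time

**Theorem 2.** Under Assumptions 1 and 2, for $\varepsilon\in(0,\frac12]$,
$$|S|\le N^{\,n^2+n/2+2}\,R^n\,(r/\varepsilon)^{c\log(1/\varepsilon)},$$
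where $c$ depends only on the system matrices.

Suppose also that $\mathcal U$ is a polytope and the regions are finite unions of polyhedra, given by $F$ inequalities in total. For fixed system matrices, Algorithm 1 can then be carried out deterministically with a number of operations polynomial in $F$, $N$, $R$ and $(r/\varepsilon)^{\log(1/\varepsilon)}$. We count arithmetic, rounding and evaluations of elementary functions as operations.

*Proof.* Consider a run of the observer without overflow, and record the unit cubes that contain $m_\ell,\dots,m_k$. There are at most $(cM)^n$ choices for the first cube. Since $|m_{j+1}-Am_j|\le c(r+t)$, there are at most $(c(r+t))^n$ choices for each later one. Given the cubes, each $\tilde b_j$ has at most $(cr/\bar h)^n$ possible values, and $m_k$ has at most $(c/h)^n$. Thus
$$|S|\le3+(N+1)\Big(\frac{cM}h\Big)^n\Big(\frac{c\,r(r+t)}{\bar h}\Big)^{nL}.$$
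Here $M\le cN^nRrt$, $1/\bar h\le c\varepsilon^{-3}$ and $1/h\le c\sqrt N\varepsilon^{-3}$. The powers of $t$ contribute
$$t^{n(L+1)}\le\exp\big(n(L+1)^2+n\log^2t\big)\le cN\exp\big(c\log^2(1/\varepsilon)\big),$$
because $\log t\le c+\log\log(3N)+\log\log(1/\delta)$. This proves the size bound.

For polyhedral data, $\mathcal A$ is obtained by choosing a point of $\mathcal U$ in each grid cube that meets it. The measurements that lead from $(s,a)$ to a given observer state form a polyhedron. Hence both $\mathcal A$ and $S$ can be enumerated by linear feasibility tests in fixed dimension.

It remains to compute $\tilde Z(s)$ and $\tilde Z(s)P(s,a)(s')$ for $s'\ne s_\star$. The entry for $s_\star$ follows by subtraction, and the row of $s_I$ is a simpler instance of the same computation. Each quantity is the probability that every variable of the chain $(z_\ell,\dots,z_k,x',y')$ satisfies a condition defined by linear inequalities. The chain is generated from $z_k$ by Gaussian kernels with bounded gains and with covariances between $I/c$ and $cI$.

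Round each variable to a lattice of small mesh $\zeta$ before it enters the next kernel. This causes three errors.

- Shifting the kernel means costs at most $c\zeta$ per kernel in total variation.
- Testing the conditions on the rounded variables matters only near a bounding hyperplane. This has probability at most $c\zeta$ per hyperplane.
- Truncating each noise at radius $c\sqrt{\log(1/\zeta)}$ and evaluating cell masses by the midpoint rule costs at most $c\zeta$ per kernel.

The total error is at most $c(F+1)L\zeta$. Each rounded variable has at most $(c^L/\zeta)^c$ values, and the probability is computed by summing along the chain.

If the estimate of $\tilde Z(s)$, computed to within $\delta/8$, is below $\delta/4$, we use the point mass at $s_\star$. Otherwise $\tilde Z(s)\ge\delta/8$, and we divide. A value of $1/\zeta$ polynomial in $F$, $N$, $|S|$ and $1/\delta$ gives intervals of width $\theta$. Backward induction is polynomial in the size of the iMDP. ∎

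## VI. Limits of Simpler Schemes

Symbols introduced in the following proofs are local to each proof.

### A. The Kalman belief is not sufficient

The controllers of [1] are functions of the current Kalman belief and the time. They therefore have the form $u_k=\phi(\mu_k,k)$.

**Proposition 1.** For every $\gamma\in(0,1)$ there are a stable system, of dimension depending on $\gamma$, and a property with time-invariant regions, satisfying Assumptions 1 and 2, such that $\mathrm{Opt}\ge1-\gamma$ while $\mathrm{Sat}(\phi)\le\gamma$ for every controller $u_k=\phi(\mu_k,k)$.

*Proof.* We first use time-varying regions. Let $\gamma'=\gamma/5$. Choose $T$ with $(1-\gamma')^T\le\gamma'$ and put $N=2T+2$. Choose $W$ with $N\,\mathbb P(|\mathcal N(0,1)|>W)\le\gamma'$, and an integer $m\ge T^2W/\gamma'$. The state has three decoupled parts.

- An unmeasured scalar $\xi_k$ is a stationary standard Gaussian autoregression with coefficient close to one.
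- A register $(z^0_k,\dots,z^{2T+1}_k)$ starts from $\mathcal N(0,I)$. It obeys $z^i_{k+1}=z_k^{i+1}+\text{noise}$, with $z^{2T+2}=0$, and each coordinate is measured. Its process and measurement noises are independent and small.
- A pointer obeys $\psi_{k+1}=u_k+w_k$ and is measured. Both of its noises have unit variance.

Divide $\mathbb R$ into $m$ intervals of equal standard Gaussian mass. The *label* of a number is the index of its interval. Let $d_i$ be the label of $z_0^{2i+1}$, so that $d=(d_1,\dots,d_T)$ is a uniformly random word.

For each word $d'$, choose a finite union of intervals $X_{d'}$, so that these sets are independent events of probability $\gamma'$ under $\mathcal N(0,1)$. Choose also disjoint intervals $I_{d'}$ of length $2W$. Let $\mathcal U$ be an interval containing zero and their midpoints. The regions are as follows, for $1\le i\le T$.

- At time 1, the goal is $\{\xi\in X_{d'}\}$, where $d'$ is the word read from $z^2,z^4,\dots,z^{2T}$.
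- At time $2i$, a state is critical unless $|\psi|\le W$.
- At time $2i+1$, a state is critical unless $\psi\in I_{d'}$ for a word $d'$ such that $d'_i$ is the label of $z^0$ and $\xi\notin X_{d'}$.
- At time $N$, every state is a goal.

All other regions are empty. Intersect both goals with a ball so large that this costs probability at most $\gamma'$.

Let $\mathcal E$ be the event that the membership of $\xi_k$ in each $X_{d'}$ is constant up to time $N$, and that the digits read from $z_1$, $y_1$ and $z^0_{2i+1}$ agree with $d$. This event does not depend on the controller. Choose the small noises and the autoregression coefficient so that $\mathbb P(\mathcal E)\ge1-\gamma'$.

A controller with memory reads $d$ from $y_1$. It applies the midpoint of $I_d$ at times $2,4,\dots,2T$, and zero otherwise. Suppose that $\mathcal E$ holds and the pointer noise never exceeds $W$. Then either $\xi_0\in X_d$ and the first goal is hit, or all tests are passed. So $\mathrm{Opt}\ge1-3\gamma'$.

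Now let $u_k=\phi(\mu_k,k)$, and take $i<j$. The Kalman mean of $\xi$ is zero. The register mean at time $2j$ is independent of $d_i$, because the entries moving through the register are independent and the one carrying $d_i$ has left.

The pointer mean at time $2j$ is $u_{2j-1}+(w+v)/2$, where $w,v$ are the latest pointer noises. Its conditional density is at most one, and the estimation error $(w-v)/2$ is independent of it. Restricted to $\{|\psi_{2j}|\le W\}$, its conditional law is therefore dominated by the fixed density $x\mapsto\mathbb P(|x+(w-v)/2|\le W)$, which has mass $2W$.

For each fixed value of the pointer mean, the word selected at time $2j+1$ is independent of $d_i$. Hence the probability that $|\psi_{2j}|\le W$ and this word has $i$th digit $d_i$ is at most $2W/m$. Summing over $i<j$ gives at most $\gamma'$.

Outside these events and on $\mathcal E$, a run that passes all tests selects $T$ distinct words. The words are independent of $\xi_0$, so $\xi_0$ avoids their sets with probability $(1-\gamma')^T$. Adding the chance of the first goal gives $\mathrm{Sat}(\phi)\le4\gamma'$.

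Finally, add an unmeasured stable coordinate with mean $2^{-k}$ and very small variance. Its Kalman mean is deterministic. With probability at least $1-\gamma'$, it lies in prescribed disjoint bounded intervals at times $0,\dots,N$. Using these intervals to index the regions makes them time-invariant and changes every satisfaction probability by at most $\gamma'$. ∎

### B. Detectability

In the next two results, the regions are time-varying unions of rational boxes, and $F$ is the length of their description.

**Proposition 2.** There is a fixed two-dimensional system with positive definite covariances and $\mathcal U=[-3,3]$, which is not detectable, for which approximating $\mathrm{Opt}$ within $0.02$ is NP-hard. This holds even with $N$ and $R$ given in unary.

*Proof.* Let $\xi_{k+1}=\xi_k+w_k$ and $\psi_{k+1}=u_k+w_k'$, with $C=0$, zero initial mean and identity covariances. Take a 3-CNF formula with $V$ variables and $m$ clauses, and put $k_0=(200Vm)^2$.

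Assign to the clauses $m$ intervals that partition $\mathbb R$ and are equally likely for $\xi_{k_0}$. In each later step, a given endpoint is crossed with probability at most $k_0^{-1/2}$. So $\xi$ changes interval during the next $V$ steps with probability at most $0.005$.

At time $k_0+i$, let $(\xi,\psi)$ be a goal state if giving variable $i$ the truth value "$\psi>0$" satisfies the clause of $\xi$. All other regions are empty.

If the formula is satisfiable, the inputs $\pm3$ give success probability at least $0.99$. Suppose instead that no assignment satisfies more than $90\%$ of the clauses. The process $\psi$ is independent of $\xi$ under every controller, so $\mathrm{Opt}\le0.905$.

Truncating to a box of polynomial size and using rational endpoints changes these values by less than $0.01$. Distinguishing the two cases is NP-hard [20]. ∎

### C. Dependence on the accuracy

The exponential time hypothesis (ETH) implies that MAX-CUT on graphs with $m$ vertices and edges in total cannot be solved in time $2^{o(m)}$. This follows from the sparsification lemma [21] and the standard linear-size reduction from 3-SAT.

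**Proposition 3.** Assume ETH. For every $\gamma\in(0,1)$ there are fixed system matrices satisfying Assumption 1 such that no algorithm, given $\mathcal U=[-r,r]$, a property and $\varepsilon$, approximates $\mathrm{Opt}$ within $\varepsilon$ in time
$$(FNR)^{O(1)}\,(r/\varepsilon)^{O(\log^{1-\gamma}(1/\varepsilon))}.$$

*Proof.* Subdividing every edge twice makes a graph 3-partite and increases its maximum cut by twice the original number of edges. So ETH excludes time $2^{o(T^2)}$ for graphs with an edge set $E$ of size at most $T^2$ whose vertices are split into $T$ independent blocks of size at most $T$.

Fix an integer $D$ with $(1+2/D)(2-\gamma)<2$. Take $C=0$, and let the state consist of three decoupled parts:

- a stationary standard Gaussian process $\xi_{k+1}=\xi_k/2+w_k$ in $\mathbb R^{D+1}$;
- standard Gaussian white noise $z_k$;
- a pointer $\psi_{k+1}=u_k+w_k'$ with unit noise.

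Choose an odd $d=O(T^{2/D})$ with $\binom{d+D}{D}\ge T^2$. Assign to the edges distinct orthonormal product Hermite polynomials $H_e$ of total degree $d$. Mehler's formula and hypercontractivity [22] give
$$\mathbb E\,H_e(\xi_i)H_{e'}(\xi_j)=2^{-d|i-j|}\mathbf 1_{\{e=e'\}},\qquad\|H_e\|_4\le3^{d/2}.$$

For an assignment $s$ of signs to the vertices, define polynomials $P_1,\dots,P_T$ as follows. An edge $e$ from a vertex $v$ in block $i$ to a vertex $v'$ in block $j>i$ contributes $s_v2^{-d(T-j+i)}H_e$ to $P_i$ and $-s_{v'}H_e$ to $P_j$. Then $P_i$ depends only on the signs in block $i$, its $L^4$ norm is at most $\Theta=T^23^{d/2}$, and
$$\sum_{i<j}\mathbb E\,P_i(\xi_i)P_j(\xi_j)=2^{-dT}\big(2\,\mathrm{cut}(s)-|E|\big).$$

Let $f_i$ be $aP_i$ clipped to $[-1,1]$, where $a>0$ is chosen below. Each $f_i$ is odd and so has mean zero. Also $\|f_i-aP_i\|_2\le(a\Theta)^2$. Expand
$$\Psi(s)=\mathbb E\prod_{i=1}^T\frac{1+f_i(\xi_i)}2 .$$
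Replacing $f_if_j$ by $a^2P_iP_j$ changes its expectation by at most $2(a\Theta)^3$. By Hölder's inequality and $|f_i|\le1$, each product of three or more $f_i$ has expectation at most $(a\Theta)^3$ in absolute value.

Let $a$ be the largest power of two with $(2^T+T^2)a\Theta^3\le2^{-dT}/10$, and put $\varepsilon=2^{-T-dT}a^2/10$. Then $\log(1/\varepsilon)=O(dT)$ and
$$\big|\Psi(s)-2^{-T}-10\varepsilon\,(2\,\mathrm{cut}(s)-|E|)\big|\le\varepsilon. \tag{12}$$

At time $i\in\{1,\dots,T\}$, partition the pointer axis into intervals that name the sign patterns of block $i$. Declare a state critical if $\Phi(z)>(1+f_i(\xi))/2$, where $\Phi$ is the standard Gaussian distribution function and $f_i$ uses the pattern named by $\psi$. At time $N=T+1$, every state is a goal.

The pointer is independent of $(\xi,z)$, so every satisfaction probability is an average of values of $\Psi$. With bounded intervals of length a large multiple of $\sqrt{\log(T/\varepsilon)}$ and with $r=2^{O(T)}$, any assignment can be selected with probability at least $1-\varepsilon$. Thus $|\mathrm{Opt}-\max_s\Psi(s)|\le\varepsilon$.

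Truncate $\xi$ and $z$ at radius $O(\sqrt{\log(T/\varepsilon)})$, and the pointer at radius $2^{O(T)}$. On this set, the $f_i$ have Lipschitz constants $2^{O(dT)}$. Since the dimension is fixed, we can replace the regions by $2^{O(dT)}$ rational boxes, in time $2^{O(dT)}$, while changing all satisfaction probabilities by at most $\varepsilon$.

By (12), an $\varepsilon$-approximation of $\mathrm{Opt}$ now gives the maximum cut to within $4\varepsilon/(20\varepsilon)$, and hence exactly. The assumed algorithm would do so in time $\exp(O((dT)^{2-\gamma}))=2^{o(T^2)}$. ∎

### D. Comparison with existing methods

Every sound certificate, including (1), is at most $\mathrm{Opt}$. Under Assumptions 1 and 2, our certificate $p^\star-\varepsilon$ is therefore at most $2\varepsilon$ below that of any other method. By Proposition 1, it can exceed every certificate for Kalman-belief controllers by almost one. That example is not controllable, so it concerns the controller class of [1] and not the particular partition scheme used there.

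The bound (1) also permits singular process noise, which our theorems do not cover. Assumption 1 holds for the 2D UAV and package delivery models of [1]. Our constants are large and we report no experiments, so we make no claim about practical running times.

## VII. Conclusion

For a fixed detectable linear system with nondegenerate Gaussian noise, bounded inputs and bounded goal regions, an interval MDP of size polynomial in the horizon determines the optimal reach-avoid probability to any fixed accuracy. It also yields a near-optimal finite-state controller. The Kalman mean alone does not suffice for this, but $O(\log(1/\varepsilon))$ additional smoother coefficients do, whatever the horizon.

Two questions remain open. Proposition 3 lets the input range grow, so a scheme polynomial in $1/\varepsilon$ may still exist for a fixed input set. It would also be useful to treat singular process noise, for which the one-step contraction in Lemma 1 can fail.
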